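# THE LIMITS OF THE METHOD OF MAXIMUM LIKELIHOOD FOR THE AMPLITUDES OF A NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

## Summary

A normal mean consists of a fixed number $k$ of blocks of dimension $p$. The directions of the blocks have a known but arbitrary joint distribution, and their lengths are unknown. We determine the order, as $p\to\infty$, of the worst-case increase in quadratic risk caused by estimating the lengths. For Akaike's procedure it is $p^{2/3}$ if $k=1$ and $p$ if $k\ge2$. For maximization of the full likelihood it is $p^{1/2}$, $p^{3/4}$ and $p$ if $k=1$, $k=2$ and $k\ge3$ respectively. The best possible order is $p^{1/2}$ if $k=1$ and $p^{1/2}\log p$ if $k\ge2$.

## 1. Introduction

Akaike [1] obtained an estimator close to that of James and Stein [7] by separating the direction of a normal mean $\xi$ from its amplitude $\|\xi\|$. He first found the best shrinkage of the observation $z$ for a known amplitude. He then substituted the maximum likelihood estimate of the amplitude based on $\|z\|^2$. He regarded the estimation of the amplitude as the essential difficulty, and suggested that the method of maximum likelihood could remove the need for a compromise with Bayesian reasoning at this stage.

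Akaike's rule for a known amplitude is the posterior mean under a uniformly distributed direction. Marchand [9] and Beran [2] compared it with linear and Stein estimators; see also Dicker [5]. In this case ignorance of the amplitude need add only a bounded amount to the risk. But the distribution of $\|z\|^2$ does not depend on the direction of $\xi$. The procedure therefore applies without change to any distribution of the direction, and to several blocks with separate amplitudes. In this paper we find how well it does in that generality and how far it can be improved.

The obvious improvement is to estimate the amplitudes from the likelihood of the whole observation. This is the type II maximum likelihood of Good [6]. Petrone, Rousseau and Scricciolo [10] gave conditions under which this method merges with Bayesian inference. Rousseau and Szabó [13] gave conditions under which it has the same contraction rate as a hierarchical Bayes procedure. Scott and Berger [14] exhibited discrepancies between the two in variable selection. The excess risk over an oracle has been studied closely for independent coordinates with an unknown prior (Polyanskiy and Wu [12]). For a known, dependent signal distribution and an unknown noise level, Kadkhodaie, Pooladian, Chewi and Simoncelli [8] bounded the excess error under an assumption of low intrinsic dimension, and Shen [16] studied minimax estimation of the noise level itself.

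We make no assumption on the distribution of the directions. The results are shown in Table 1, each entry of which is both an upper and a lower bound. To our knowledge these orders have not been determined before.

**Table 1.** Order of the worst-case excess risk for $k$ amplitudes ($k$ fixed, $p\to\infty$)

| Procedure | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| Maximum likelihood from the block norms (Akaike) | $p^{2/3}$ | $p$ | $p$ |
| Maximum of the full likelihood over $\mathbb R^k$ | $p^{1/2}$ | $p^{3/4}$ | $p$ |
| Best possible | $p^{1/2}$ | $p^{1/2}\log p$ | $p^{1/2}\log p$ |

Thus maximum likelihood attains the best order for one amplitude, provided that the full likelihood is used, and it does not do so for two. With three amplitudes its excess risk can be of the same order as the whole risk of the unshrunk observation. For $k\ge2$ the best order is attained by integrating the likelihood instead of maximizing it.

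The upper bounds rest on an integration by parts of the kind used by Brown [3] and Stein [17], which is related to Verdú's [18] formula for mismatched estimation. We localize it and extend it to complex amplitudes in order to control a maximizer of the likelihood. The lower bounds use a mixture of the uniform distribution with randomly placed atoms. The atoms form a random spherical code (Shannon [15]) in its critical window (Polyanskiy, Poor and Verdú [11]), and their competition resembles that in the random energy model of Derrida [4]. No result from these papers is needed in the proofs.

## 2. Amplitudes and the loss of entropy

Let $n=kp$. We observe $z=(z_1,\dots,z_k)\in\mathbb R^n$, where

$$z_j=\xi_j+\varepsilon_j,\qquad \xi_j=r_j\theta_j .$$

Here $\varepsilon$ is standard normal and $r\in[0,\infty)^k$ is unknown. The $\theta_j$ are unit vectors of $\mathbb R^p$, and $\theta=(\theta_1,\dots,\theta_k)$ is independent of $\varepsilon$ with a known distribution $\mu$, which we call the angular distribution.

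For $s\in\mathbb R^k$ write $s\theta=(s_1\theta_1,\dots,s_k\theta_k)$. Let $\mathrm E_s$ denote expectation when $\xi=s\theta$, and $\langle\cdot\rangle_s$ the corresponding conditional expectation given $z$. With $\phi$ the standard normal density on $\mathbb R^n$, the density of $z$ and the best estimator for known $s$ are

$$f_s(z)=\int\phi(z-s\theta)\,d\mu(\theta),\qquad \delta_s(z)=\langle s\theta\rangle_s=z+\nabla\log f_s(z).$$

The regret of an estimator $\delta$ is

$$R(\delta;r,\mu)=\mathrm E_r\|\delta-\xi\|^2-\mathrm E_r\|\delta_r-\xi\|^2=\mathrm E_r\|\delta-\delta_r\|^2 .$$

It is twice the loss of expected generalized entropy in the sense of [1].

Put $w_j=\|z_j\|^2$, $y_j=(\theta_j,z_j)$ and $d^2=\|z\|^2-\|y\|^2$. Then

$$\|z-s\theta\|^2=d^2+\|y-s\|^2. \tag{2.1}$$

When $\xi=s\theta$, the variables $y_j\sim N(s_j,1)$ and $w_j-y_j^2\sim\chi^2_{p-1}$ are independent of one another and of $\theta$.

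We compare three estimators. The first is $\delta_{\tilde r}$, where $\tilde r_j\ge0$ is the maximum likelihood estimate of $r_j$ based on $w_j$. For $k=1$ and uniform $\mu$ this is Akaike's entropy maximizing estimator. We need only the inequalities of [1], Section 4:

$$(w_j-p)^+\le\tilde r_j^{\,2}\le(w_j-p+1)^+. \tag{2.2}$$

The second is $\delta_{\hat r}$, where $\hat r$ maximizes $f_s(z)$ over $s\in\mathbb R^k$, ties being resolved lexicographically. Allowing negative $s_j$ makes no difference when $\mu$ is invariant under changes of sign of the blocks.

The third is the generalized Bayes estimator $\bar\delta=z+\nabla\log\bar f$, where

$$\bar f=(2\pi)^{-k/2}\int_{\mathbb R^k}f_s\,ds=(2\pi)^{-n/2}\int e^{-d^2/2}\,d\mu .$$

Throughout, $p$ is sufficiently large. The letters $c$ and $C$, and the constants implied by $O$ and $\asymp$, denote positive constants which depend only on $k$ unless a subscript indicates otherwise.

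**Theorem.** *Fix $k\ge1$. Let the suprema below range over all angular distributions $\mu$ and all $r\in[0,\infty)^k$.*

*(a) For Akaike's procedure,*

$$\sup_\mu\sup_rR(\delta_{\tilde r};r,\mu)\asymp\begin{cases}p^{2/3},&k=1,\\ p,&k\ge2.\end{cases}$$

*The lower bounds remain true when $\tilde r$ is replaced by any measurable function of $(w_1,\dots,w_k)$ which does not depend on $\mu$.*

*(b) For the maximum of the full likelihood,*

$$\sup_\mu\sup_rR(\delta_{\hat r};r,\mu)\asymp\min\{p^{(k+1)/4},\,p\}.$$

*(c) With the infimum over all estimators,*

$$\sup_\mu\inf_\delta\sup_rR(\delta;r,\mu)\asymp\begin{cases}p^{1/2},&k=1,\\ p^{1/2}\log p,&k\ge2.\end{cases}$$

*This order is attained by $\delta_{\hat r}$ for $k=1$ and by $\bar\delta$ for $k\ge2$.*

The upper bounds are proved in Section 3 and the lower bounds in Section 4.

## 3. Bounding the loss of entropy

In this section $\mu$ and $r$ are fixed. Put

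$$\sigma_j=1+\frac{p^{1/2}}{p^{1/4}+r_j}\le 2p^{1/4},\qquad S=\prod_j\sigma_j .$$

The number $\sigma_j$ measures the accuracy with which $w_j$ determines $r_j$.

**Localization of the amplitudes.** We write $\omega(s)$ for any function of the form $C\exp\{-c\sum_j(|s_j|-r_j)^2/\sigma_j^2\}$. Bounds of this form are preserved by taking square roots and by bounded shifts of $s$. Also $\sum_{m\in\mathbb Z^k}\omega(m)\le CS$. We first show that

$$\int(f_rf_s)^{1/2}dz\le\omega(s). \tag{3.1}$$

The moment generating function of the noncentral chi-squared distribution gives

$$\log\mathrm E_s\,e^{t(w_j-p-s_j^2)}\le4t^2(p+s_j^2),\qquad |t|\le1/4. \tag{3.2}$$

The left side of (3.1) is at most $(\mathrm E_re^{\sum t_jw_j}\,\mathrm E_se^{-\sum t_jw_j})^{1/2}$. With $t_j=(s_j^2-r_j^2)/\{8(2p+r_j^2+s_j^2)\}$ this is at most

$$\exp\Big\{-\frac1{32}\sum_j\frac{(s_j^2-r_j^2)^2}{2p+r_j^2+s_j^2}\Big\}.$$

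If $|s_j|+r_j\ge p^{1/4}$, then $2(|s_j|+r_j)\ge p^{1/4}+r_j$, and the $j$th fraction is at least $(|s_j|-r_j)^2/(8\sigma_j^2)$. Otherwise $\big||s_j|-r_j\big|\le2\sigma_j$. This proves (3.1).

We shall combine (3.1) with the following inequality, valid for probability densities $f,F$ and any function $A$. It follows from two applications of the Schwarz inequality.

$$\int(fF)^{1/2}|A|\le\Big(\int(fF)^{1/2}\Big)^{1/2}\Big(\int F|A|^4\Big)^{1/4}. \tag{3.3}$$

Define

$$G=(2\pi)^{-n/2}\int\exp\Big\{-\frac{d^2}2+\frac{|d^2-n|}{8\sqrt n}\Big\}d\mu,\qquad L=1+\log\frac G{f_r},\qquad h_s=\log\frac{\bar f}{f_s}.$$

Since $G\ge\bar f\ge f_s$, we have $L\ge1$, $h_s\ge0$ and $h_{\hat r}\le h_r\le L$. Taking the lattice point nearest to $y$ in (2.1) shows that

$$G\le C\sum_{m\in\mathbb Z^k}f_m\big\langle e^{|d^2-n|/(8\sqrt n)}\big\rangle_m .$$

Under each $m$ we have $d^2\sim\chi^2_{n-k}$, so that $\mathrm E_me^{|d^2-n|/(4\sqrt n)}\le C$. Hence (3.1), (3.3) and Jensen's inequality give $\int(f_rG)^{1/2}\le CS$. This means that $\mathrm E_re^{L/2}\le CS$, and therefore

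$$(\mathrm E_rL^2)^{1/2}\le C(1+\log S)\le C\log p. \tag{3.4}$$

The following inequalities hold for every $z$ and $s$, and so may be used when $s$ depends on $z$:

$$\langle\|y-s\|^2\rangle_s\le2h_s,\qquad \langle|d^2-n|\rangle_s\le8\sqrt n\,(L+h_s),\qquad h_s\le2L+\|s-r\|^2. \tag{3.5}$$

The first two follow by Jensen's inequality from

$$\langle e^{\|y-s\|^2/2}\rangle_s=e^{h_s},\qquad \langle e^{|d^2-n|/(8\sqrt n)}\rangle_s\le G/f_s\le e^{L+h_s}.$$

For the third, the gradient of $h_s$ in $s$ is $-\langle y-s\rangle_s$, whose norm is at most $(2h_s)^{1/2}$. Thus $(2h_s)^{1/2}\le(2h_r)^{1/2}+\|s-r\|$.

**The bounds of order $p$.** By (2.1) and (3.5),

$$\|\delta_s-z\|^2\le\langle\|z-s\theta\|^2\rangle_s\le n+C\sqrt p\,(L+h_s).$$

By (2.2), $|\tilde r_j^{\,2}-r_j^2|\le|w_j-p-r_j^2|+1$. As $w_j$ has variance $2p+4r_j^2$, we get

$$\mathrm E_r(\tilde r_j-r_j)^2\le C\min\{(p+r_j^2)^{1/2},\,1+p/r_j^2\}\le C\sqrt p. \tag{3.6}$$

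Consequently $\mathrm E_rh_s\le C\sqrt p$ and $\mathrm E_r\|\delta_s-z\|^2\le Cp$ for each of $s=r,\tilde r,\hat r$. Both $\delta_{\tilde r}$ and $\delta_{\hat r}$ therefore have regret at most $Cp$.

**An identity for the regret.** For $\gamma=0$ or $1$ put $Dg=\Delta g+\gamma\,\mathrm{div}(zg)$. Then $D\phi(z-s\theta)=\kappa_s\phi(z-s\theta)$, where

$$\kappa_s=\begin{cases}d^2-n+\sum_j(y_j-s_j)^2,&\gamma=0,\\[2pt] -\sum_js_j(y_j-s_j),&\gamma=1.\end{cases} \tag{3.7}$$

Under $s$, the first expression is of size $\sqrt p$ and the second of size $\|s\|$. The functions $g$ for which we integrate $Dg$ have Gaussian decay together with their derivatives, because $\mu$ has compact support. Thus $\int Dg=0$.

If $M=f_re^\eta$, differentiation gives

$$D(f_r\eta)=\eta Df_r+f_r\,DM/M-Df_r-f_r\|\nabla\eta\|^2 .$$

When $\eta$ and its first two derivatives grow at most polynomially, it follows that

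$$\mathrm E_r\|\nabla\eta\|^2=\mathrm E_r(DM/M)+\mathrm E_r(\eta\kappa_r). \tag{3.8}$$

Take $M=\bar f$ and $\gamma=0$. The left side is then the regret of $\bar\delta$. The ratio $\Delta\bar f/\bar f$ is the average of $d^2-n+k$ with weight $e^{-d^2/2}d\mu$. By Jensen's inequality it is at most $k+8\sqrt n\log(G/\bar f)\le k+8\sqrt n\,L$. Also $0\le\eta\le L$ and $\mathrm E_r\kappa_r^2=2n$. Thus (3.4) gives

$$R(\bar\delta;r,\mu)\le Cp^{1/2}\log p .$$

**The maximum of the full likelihood.** For $m\in\mathbb Z^k$ let $Q_m=m+[-\frac12,\frac12)^k$. We bound the part of the regret arising from the event $\hat r\in Q_m$.

Let $F$ be the average of $f_s$ over the $2^k$ points $s\in m+\{-1,1\}^k$, so that

$$F=e^{-k/2}\int\phi(z-m\theta)\prod_j\cosh(y_j-m_j)\,d\mu .$$

This formula shows that $f_s\le CF$ whenever $\max_j|s_j-m_j|\le1$. Put

$$H=(f_rF)^{1/2},\qquad v=\nabla\log(f_r/F),\qquad \Lambda_m=\min\{\sqrt p,\ 1+\|r\|+\|m\|\}.$$

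By (3.1), $\int H\le\omega(m)$. We choose $\gamma=0$ if $\Lambda_m=\sqrt p$, and $\gamma=1$ otherwise. The inequality to be proved is

$$\int H\Big\{\|v\|^2+\sup_{s\in Q_m}\|\nabla(f_s/F)\|^2\Big\}dz\le\Lambda_m\,\omega(m). \tag{3.9}$$

Extend $f_s$ to an entire function $f_\zeta$ of $\zeta\in\mathbb C^k$ by writing $\sum_j(y_j-\zeta_j)^2$ for the last term of (2.1). Formula (3.7) remains valid. Suppose that $|\zeta_j-m_j|=1$ for all $j$, and put $s=\mathrm{Re}\,\zeta$. Then

$$|f_\zeta|\le e^{k/2}f_s\le C_0F,\qquad |Df_\zeta|\le e^{k/2}f_s\langle|\kappa_\zeta|\rangle_s .$$

Hence

$$\int F\,|Df_\zeta/F|^4\le C\,\mathrm E_s|\kappa_\zeta|^4\le C\Lambda_m^4 .$$

The same bound holds for $\int F|DF/F|^4$, since $F$ is an average of such $f_\zeta$. It also holds for $\int f_r|Df_r/f_r|^4$.

Let $g$ be the real or the imaginary part of $f_\zeta/C_0$, and let $u=g/F$, so that $|u|\le1$. With

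$$A_1=\tfrac12(Df_r/f_r+DF/F),\qquad A_2=(Dg-uDF)/F,$$

direct differentiation gives

$$DH=H\big(A_1-\tfrac14\|v\|^2\big),$$

$$D(Hu^2)=u^2DH+2H\big\{\|\nabla u\|^2+uA_2+u\,(v,\nabla u)\big\}.$$

Integrating the first identity gives $\int H\|v\|^2=4\int HA_1$. We integrate the second and use $2|(v,\nabla u)|\le\|v\|^2+\|\nabla u\|^2$. Together with (3.3) and the above fourth moments, this yields

$$\int H(\|v\|^2+\|\nabla u\|^2)\le C\int H(|A_1|+|A_2|)\le\Lambda_m\,\omega(m).$$

By Cauchy's integral formula, the supremum in (3.9) is at most $C$ times the average of $\|\nabla(f_\zeta/F)\|^2$ over the torus $|\zeta_j-m_j|=1$. This proves (3.9).

On the event $\hat r\in Q_m$ the maximizing property gives $F\le f_{\hat r}$ and $f_r\le f_{\hat r}\le CF$. On this event, therefore, $f_r\le CH$ and

$$\|\delta_{\hat r}-\delta_r\|\le\|v\|+\sup_{s\in Q_m}\|\nabla(f_s/F)\|.$$

Summing (3.9) over $m$ we obtain

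$$R(\delta_{\hat r};r,\mu)\le\sum_m\Lambda_m\omega(m)\le CS\min\{\sqrt p,\ p^{1/4}+\max_jr_j\}.$$

The last minimum, multiplied by the $\sigma_j$ which belongs to the largest $r_j$, is at most $2\sqrt p$. Each other $\sigma_j$ is at most $2p^{1/4}$. The regret is thus at most $Cp^{(k+1)/4}$. This completes the upper bounds in (b) and (c).

**Akaike's procedure with one amplitude.** Let $k=1$. If $r\le p^{1/3}$, then $\|\delta_s\|\le|s|$ and (3.6) give a regret at most $2r^2+2\mathrm E_r\tilde r^{\,2}\le Cp^{2/3}$.

Suppose that $r>p^{1/3}$. Then $\sigma=\sigma_1$ satisfies $\sigma^2\asymp1+p/r^2\le2p^{1/3}$. Fix a smooth, positive, nondecreasing function $\chi$ which is constant on $(-\infty,0]$ and equals $\sqrt x$ for $x\ge1/2$. Define

$$s=s(z)=r\chi\big((w-p)/r^2\big),\qquad M(z)=f_{s(z)}(z),\qquad U=L+(s-r)^2 .$$

Since $|s-r|\le C|w-p-r^2|/r$, (3.2) and (3.4) give $\mathrm E_rU^2\le C\sigma^4$. By (3.5), $\eta=\log(M/f_r)=h_r-h_s$ satisfies $|\eta|\le CU$.

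By (3.2) and $p<r^3$, the event $w-p\le r^2/2$ has probability at most $e^{-cr}$. On it, $\delta_{\tilde r}$, $\delta_r$ and $DM/M$ are bounded by a fixed power of $r$. It therefore contributes $O(1)$ both to the regret and to $\mathrm E_r(DM/M)$. The following pointwise calculations concern its complement, on which

$$s^2=w-p,\qquad \nabla s=z/s,\qquad \beta=p/s^2\le C\sigma^2 .$$

By (2.2), $0\le\tilde r-s\le1/(2s)$. For $s\le u\le\tilde r$ we have $\partial\delta_u/\partial u=\langle\theta\rangle_u+u\,\mathrm{Cov}_u(\theta,y\mid z)$, whose norm is at most $CsU^{1/2}$ by (3.5). Hence $\|\delta_{\tilde r}-\delta_s\|^2\le CU$. Moreover

$$\delta_s-\delta_r=\nabla\eta-\langle y-s\rangle_s\nabla s,\qquad \|\nabla s\|^2=1+\beta .$$

It follows that

$$R(\delta_{\tilde r};r,\mu)\le C\,\mathrm E_r\|\nabla\eta\|^2+C\sigma^4. \tag{3.10}$$

Put $t=y-s$ and $x=st$. Then $d^2+t^2=\|z-s\theta\|^2=p-2x$, so that $M$ is a constant multiple of $\int e^xd\mu$. We have

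$$\nabla x=s\theta+(y/s-2)z,\qquad \Delta x=(y/s)(p+1-\beta)-2p .$$

Substitution gives

$$\frac{DM}M=\Big\langle(3+\beta)t^2+(1-\beta)\Big(1+\frac ts\Big)-(1-\gamma)(2+\beta)x\Big\rangle_s .$$

If $r\le p^{2/3}$ we take $\gamma=1$. Then $DM/M\le C\sigma^2U$ and $\mathrm E_r\kappa_r^2=r^2$. So (3.8) gives

$$\mathrm E_r\|\nabla\eta\|^2\le C(\sigma^4+r\sigma^2)\le Cp^{2/3}.$$

If $r>p^{2/3}$ we take $\gamma=0$. Now $\sigma\le C$. The relation $-2x=d^2-p+t^2$ and (3.5) give $DM/M\le C\sqrt p\,U$, so that (3.8) is at most $C\sqrt p$. In either case (3.10) completes the upper bound in (a).

## 4. Analysis of a random angular distribution

Let $\nu$ be the uniform distribution on the product of the $k$ spheres. We use $\mu$ of the form

$$\mu=\frac12\Big(\nu+\sum_i\alpha_i[\theta^i]\Big),\qquad \sum_i\alpha_i=1 .$$

Here $[\theta^i]$ is a unit mass at $\theta^i$, the positive weights $\alpha_i$ are fixed, and the finitely many atoms $\theta^i$ are drawn independently from $\nu$. It suffices to bound from below the regret averaged over the atoms, which we denote by $\bar R(\delta;r)$. Probabilities in this section include the choice of the atoms.

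**The likelihood.** For fixed $z$ and $\theta\sim\nu$, the $y_j$ are independent with densities $c_pw_j^{-1/2}(1-y_j^2/w_j)^{q/2}$ on $y_j^2<w_j$, where $q=p-3$ and $c_p\asymp\sqrt p$. With $J(x)=x-1-\log x$ define

$$B(w)=\exp\Big\{\frac q2\sum_jJ\Big(\frac{w_j}q\Big)\Big\},\qquad \psi_j(t)=\frac{c_p}{\sqrt{w_j}}\exp\Big\{-\frac q2J\Big(\frac{w_j-t^2}q\Big)\Big\},$$

with $\psi_j(t)=0$ for $t^2\ge w_j$. The joint density of $y$ is then $B(w)e^{-\|y\|^2/2}\Psi(y)$, where $\Psi(y)=\prod_j\psi_j(y_j)$.

All our estimates concern values $w_j\in[p/2,3p]$. We have $J(x)\ge c(x-1)^2$ on $(0,4]$ and $J(x)\le C(x-1)^2$ near $1$. Hence, for each fixed $K$,

$$\psi_j(t)\le Ce^{-c(w_j-p-t^2)^2/p},\qquad \psi_j(t)\ge c_K\ \text{ if }\ |w_j-p-t^2|\le K\sqrt p. \tag{4.1}$$

Let $y^i$ be the value of $y$ at $\theta^i$, and put

$$X_i=\frac{\alpha_ie^{\|y^i\|^2/2}}{B(w)},\qquad X_i(s)=X_ie^{-\|y^i-s\|^2/2},\qquad Z(s)=\int\Psi(y)e^{-\|y-s\|^2/2}dy .$$

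By (4.1), $Z(s)\le C$. The likelihood and the posterior probability of the $i$th atom are

$$f_s(z)=\tfrac12\phi(z)B(w)T(s),\qquad \pi_i(s)=\frac{X_i(s)}{T(s)},\qquad\text{where } T(s)=Z(s)+\sum_iX_i(s).$$

An atom which did not generate $z$ is independent of $z$. For such an atom and any $g\ge0$,

$$\mathrm E\{X_i\,g(y^i)\mid z\}=\alpha_i\int g\Psi. \tag{4.2}$$

**Four estimates.** Let $\theta^i_\perp$ be the component of $\theta^i_1$ orthogonal to $z_1$, so that $\|\theta^i_\perp\|^2=1-(y_1^i)^2/w_1$. The component of the first block of $\delta_s$ orthogonal to $z_1$ is $\sum_is_1\pi_i(s)\theta^i_\perp$. For each estimator $\delta$ considered below, this component has the form $\sum_ib_i\theta^i_\perp$, where the $b_i$ depend only on $w$ and on the vectors $y^l$. We then have

$$\bar R(\delta;r)\ge\mathrm E\sum_i\{b_i-r_1\pi_i(r)\}^2\|\theta^i_\perp\|^2. \tag{4.3}$$

To see this, condition on $z$, on all the $y^l$, and on the component of $\mu$ which generated $z$. Of two distinct atoms, at least one did not generate $z$. The sign of its $\theta^i_\perp$ can be reversed without changing the conditional distribution. All cross terms therefore have conditional mean zero.

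Next suppose that the $i$th atom did generate $z$. The distribution of $(w,y^i)$ is then the one described after (2.1). By Stirling's formula,

$$\text{its density is at least }c_Kp^{-k/2}\ \text{ where all }\ |y^i_j-r_j|\le K,\quad |w_j-p-(y_j^i)^2|\le K\sqrt p. \tag{4.4}$$

In the same situation, (4.2) shows that the mean of $T(r)-X_i(r)$ given $z$ and $\theta^i$ is at most $2Z(r)\le C$. Hence

$$\pi_i(r)\ge\frac{X_i(r)}{X_i(r)+C}\quad\text{with conditional probability at least }\tfrac12. \tag{4.5}$$

Finally let $\ell_1,\dots,\ell_k\ge1$. Suppose, for every $j$, that $|w_j-p-t^2|\le K\sqrt p$ whenever $|t-y^i_j|\le\ell_j+1$. Then for all $s\in\mathbb R^k$, with $x_j=|s_j-y_j^i|$,

$$\pi_i(s)\le C_KX_i\exp\Big\{-\frac12\sum_jx_j\min(x_j,\ell_j)\Big\}. \tag{4.6}$$

For the proof, restrict the $j$th integral in $Z(s)$ to the interval of radius one about the point of $[y^i_j-\ell_j,y^i_j+\ell_j]$ nearest to $s_j$. By (4.1),

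$$Z(s)\ge c_K\exp\Big\{-\frac12\sum_j\big((x_j-\ell_j)^+\big)^2\Big\}.$$

Now use $\pi_i(s)\le X_i(s)/Z(s)$ and $x^2-((x-\ell)^+)^2\ge x\min(x,\ell)$.

In the examples $a$ will be $p^{1/3}$ or $p^{1/2}$. We put

$$r^0=(a,0,\dots,0),\qquad w^0=(p+a^2,p,\dots,p),\qquad W=\{w:\max_j|w_j-w_j^0|\le\sqrt p\}.$$

From the definition of $B$ and from $\partial\log B/\partial w_j=(w_j-q)/(2w_j)$ we get

$$\log B(w^0)=\frac{a^2}2-\frac p2\log\Big(1+\frac{a^2}p\Big)+O(1),\qquad \Big|\log\frac{B(w)}{B(w^0)}\Big|\le\frac a2+O(1)\ \text{ on }W. \tag{4.7}$$

**Estimates based on the block norms.** Let $s=s(w)$ be any measurable function. Take $a=p^{1/3}$ if $k=1$ and $a=p^{1/2}$ if $k\ge2$. Let $\ell=4\sqrt a$, and obtain $r^1$ from $r^0$ by adding $3\ell$ to the last coordinate. For each $r\in\{r^0,r^1\}$ we include in $\mu$ a group of

$$N_r=\big\lceil e^{\|r\|^2/2-3a}/B(w^0)\big\rceil$$

atoms, each with $\alpha_i=1/(2N_r)$. By (4.7) the number being rounded exceeds one.

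Let the true value be $r\in\{r^0,r^1\}$. Consider the event that $z$ is generated by an atom $i$ of the group belonging to $r$, that $w\in W$, and that $\max_j|y^i_j-r_j|\le1$. On this event

$$\log X_i=3a+\tfrac12(\|y^i\|^2-\|r\|^2)-\log\{B(w)/B(w^0)\}+O(1).$$

The second term is at most $a+O(\sqrt a)$ in absolute value. Thus (4.7) gives $a\le\log X_i\le5a$. By (4.5), $\pi_i(r)\ge1/2$ with conditional probability at least $1/2$. Also $\|\theta^i_\perp\|^2\ge1/3$.

The conditions of (4.4) and (4.6) hold with a fixed $K$, with $\ell_k=\ell$, and with $\ell_j=1$ for $j<k$. This is because $a\ell=4\sqrt p$ when $k=1$ and $\ell^2=16\sqrt p$ when $k\ge2$.

Suppose in addition that $|s_k(w)-r_k|\ge3\ell/2$. Then $x_k\ge\ell$ and $x_k\ell/2\ge7a+x_k/2$. Since $|s_1|\le2a+x_1$, (4.6) gives

$$|b_i|=|s_1|\pi_i(s)\le Cae^{-2a}.$$

When $\pi_i(r)\ge1/2$, the $i$th term of (4.3) is consequently at least $ca^2$.

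For every $w$, the additional condition holds for at least one of $r^0$ and $r^1$. The group belonging to $r$ is selected with probability $1/4$, and $W$ has volume $(2\sqrt p)^k$. So (4.4) yields

$$\bar R(\delta_{s(w)};r^0)+\bar R(\delta_{s(w)};r^1)\ge ca^2 .$$

This proves the lower bounds in (a).

**Arbitrary estimators.** For the rest of the section let $a=\sqrt p$, and take $N=\lceil2^{p/2}\rceil$ atoms of equal weight. Then $X_i=X(y^i)$, where $X(y)=e^{\|y\|^2/2}/\{NB(w)\}$. By (4.7), $2\log\{NB(w)\}=p+O(\sqrt p)$ on $W$.

There is therefore a constant $K_0$ with the following property. If $w\in W$, $0\le t\le\sqrt p$, and $|y_j|\le2p^{1/4}$ for $j\ge2$, then

$$\{y_1>0:t\le\log X(y)\le t+1\}\ \text{ is an interval of length at least }\frac c{\sqrt p}\text{ in }[a-K_0,a+K_0]. \tag{4.8}$$

For a distribution $\Pi$ of $r$, the $\Pi$-average of the regret is minimized, for each $\mu$, by $\delta^\Pi=\int\delta_sf_s\,d\Pi/\int f_s\,d\Pi$. It is thus enough to bound $\int\bar R(\delta^\Pi;r)\,d\Pi(r)$ from below. The coefficients of $\delta^\Pi$ in (4.3) are

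$$b_i=\int s_1X_i(s)\,d\Pi(s)\Big/\int T(s)\,d\Pi(s).$$

Let $k\ge2$. Under $\Pi$ let $r_1=a$, let $r_k$ be uniform on $[0,p^{1/4}]$, and let the other coordinates vanish. For $w\in W$, (4.1) gives $Z(s)\ge c$ on the support of $\Pi$. Hence $b_i\le CaX_ip^{-1/4}$.

Fix $r$ in this support. Consider the event that $z$ is generated by some atom $i$ and that

$$w\in W,\qquad y_1^i>0,\qquad |y_j^i-r_j|\le1\ \ (j\ge2),\qquad 1\le X_i\le p^{1/8}.$$

By (4.4) and (4.8) its probability is at least $cp^{-1/2}\log p$. On it, $b_i=o(a)$, $\|\theta^i_\perp\|^2\ge1/3$ and $X_i(r)\ge c$. Thus (4.3) and (4.5) give $\bar R(\delta^\Pi;r)\ge cp^{1/2}\log p$.

Let $k=1$. Give mass $\epsilon\le1/2$ to $a$ and mass $1-\epsilon$ to $a+K$, where $K>K_0+1$. Under $r=a$, with probability at least $c/\sqrt p$, the observation is generated by some atom $i$ with

$$w\in W,\qquad |y^i-a|\le K_0,\qquad 1\le X_i\le e,\qquad \pi_i(a)\ge c_0 .$$

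This follows from (4.4), (4.5) and (4.8), with $c$ and $c_0$ independent of $K$ and $\epsilon$. On this event, (4.6) with $\ell_1=1$ and (4.1) give

$$b_i\le2a\Big\{\pi_i(a+K)+\frac{2e\epsilon}{Z(a+K)}\Big\}\le2a\{Ce^{-K/2}+C_K\epsilon\}.$$

Choose first $K$ and then $\epsilon$ so that $b_i\le c_0a/2$. By (4.3) the $\Pi$-average of the regret is then at least $c\epsilon\sqrt p$. This proves the lower bounds in (c), and hence that in (b) for $k=1$.

**The maximum of the full likelihood.** Let $k=2$ or $3$, $r=r^0$, and $\lambda=p^{(k-3)/4}\le1$. With probability at least $c$, the observation is generated by $\nu$ and $w\in W$. We condition on such an observation. The atoms remain independent with distribution $\nu$.

For fixed $y_2,\dots,y_k$ and any real $t$,

$$\int_{t\le\log X\le t+1}\psi_1(y_1)\,dy_1\le C/\sqrt p. \tag{4.9}$$

Indeed $y_1^2$ is confined to an interval of length two. The part of the range with $y_1^2\ge p/2$ has measure at most $C/\sqrt p$, and on the remainder $\psi_1\le Ce^{-cp}$.

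For $j\ge2$, (4.1) gives $\int\psi_j\le Cp^{1/4}$, and $\psi_j\ge c$ on $[-p^{1/4},p^{1/4}]$. Together with (4.8) and (4.9) this yields

$$\int_{t\le\log X\le t+1}\Psi\le C\lambda\ \ \text{for all }t,\qquad \int_{t\le\log X\le t+1}\Psi\ge c\lambda\ \ \text{for }0\le t\le\sqrt p. \tag{4.10}$$

By (4.2), the expected number of the $y^i$ in a set $A$ is $\int_A\Psi/X$. Let $K$ be a large constant; the constants $c$, $c_1$ and $C$ in the following probability bounds do not depend on it. The number of atoms with $X_i\ge K$ is binomial with mean at least $c\lambda/K$. Hence

$$\mathrm P(\max_iX_i\ge K)\ge1-e^{-c\lambda/K}\ge c_1\lambda/K. \tag{4.11}$$

Call an atom large if $X_i>1$, and small otherwise. We exclude four events.

(i) *For some $s$, $Z(s)+\sum_{\rm small}X_i(s)>K/2$.* Let $Y_m$ be the sum of $X_i$ over the small atoms with $y^i\in Q_m$. For every $s$ the expression in question is at most $C+C\max_mY_m$. By (4.2) and (4.10),

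$$\mathrm EY_m\le\int_{Q_m}\Psi\le C,\qquad \sum_m\mathrm{Var}\,Y_m\le\int_{X\le1}X\Psi\le C\lambda .$$

For large $K$, Chebyshev's inequality bounds the probability by $C\lambda/K^2$.

(ii) *There are more than $K^2$ large atoms.* Their expected number is at most $C\lambda$ by (4.10), so the probability is at most $C\lambda/K^2$.

(iii) *Some large atom has $|(y_1^i)^2-p|>p/2$.* By (4.1) the expected number of such atoms is at most $Cp^{k/2}e^{-cp}=o(\lambda)$.

(iv) *Some atom has $\pi_i(r)>1/(8K^2)$.* Since $Z(r)\ge c$, this requires

$$X_i>cK^{-2}\exp\Big\{\frac12\sum_{j\ge2}(y^i_j)^2\Big\}.$$

By (4.9), $\int_{X>x}\psi_1X^{-1}dy_1\le C/(x\sqrt p)$ for every $x>0$. Integrating over the other coordinates bounds the expected number of such atoms by $CK^2/\sqrt p=o(\lambda)$.

Now fix $K$ so large that the probabilities in (i) and (ii) add up to at most $c_1\lambda/(4K)$. For large $p$, with probability at least $c_1\lambda/(2K)$, the event in (4.11) occurs and none of (i)–(iv) does.

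In that case $T(\hat r)\ge\max_iT(y^i)\ge\max_iX_i\ge K$. The large atoms therefore carry at least half of $T(\hat r)$, and one of them has $\pi_i(\hat r)\ge1/(2K^2)$. For this atom

$$X_ie^{-\|y^i-\hat r\|^2/2}\ge\frac{T(\hat r)}{2K^2}\ge\frac{X_i}{2K^2}.$$

Thus $\|y^i-\hat r\|$ is bounded, and the exclusion of (iii) gives $|\hat r_1|\ge a/2$ and $\|\theta^i_\perp\|^2\ge1/5$. The exclusion of (iv) then gives

$$|\hat r_1\pi_i(\hat r)-a\pi_i(r)|\ge a/(8K^2).$$

As $\hat r$ is determined by the function $T$, we may apply (4.3). Since $K$ is now fixed, we obtain

$$\bar R(\delta_{\hat r};r^0)\ge cp\lambda=cp^{(k+1)/4}.$$

For $k>3$ take the product of the example for $k=3$ with fixed directions in the other blocks. The likelihood factorizes, and the first three blocks of $\delta_{\hat r}$ and $\delta_r$ are unchanged. The regret is again at least $cp$. This completes the proof of the theorem.

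## 5. Discussions

The two likelihood procedures fail in opposite ways. In the example for (a), the observation comes from an atom which the oracle identifies, and the error in the estimated amplitude makes the plug-in rule overlook it. In the example for (b), the observation comes from the uniform distribution, and the maximization gives substantial weight to an atom unrelated to the data.

The proofs also account for the exponents. With one amplitude $r$ between $p^{1/4}$ and $p^{1/2}$, the norm of $z$ determines $r$ to within about $\sigma=\sqrt p/r$. The two bounds $r^2$ and $r\sigma^2$ of Section 3 meet at $r=p^{1/3}$, which gives $p^{2/3}$. For the full likelihood, each further block of amplitude zero supplies about $p^{1/4}$ values of its amplitude which the uniform component cannot distinguish but an atom can. Each such block multiplies the chance of a spurious fit by $p^{1/4}$, and two of them raise it from $p^{-1/2}$ to a constant. Integration over the same values costs only a logarithmic factor.

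The theorem concerns the worst angular distribution for a fixed number of blocks. The examples depend on $p$ and have very many atoms, and they do not suggest that Akaike's original estimator performs badly under the uniform distribution. We have not determined the best constants or their dependence on $k$. What the theorem settles is the scope of the general proposal: if a guarantee is required for every angular distribution, maximization of the full likelihood attains the best order of regret if and only if there is a single amplitude.
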